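# The Limits of Racing in Cost Aware Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much racing algorithms lose in Cost Aware Best Arm Identification (CABAI). Kanarios, Zhang and Ying (2024) proposed the racing algorithm Chernoff-Overlap (CO), proved it optimal for two Gaussian arms, and asked for its suboptimality gap. We first derive lower bounds for all deterministic racing algorithms, whatever their elimination rule. We then propose Half-Budget Racing (HBR), which matches these bounds as the number of arms $K$ grows. The best worst-case ratio to the optimal cost is $2-o(1)$ for Gaussian, Poisson and exponential rewards, and $\log_2K-\log_2\log_2K+O(1)$ for Bernoulli rewards. Finally, we show that the ratio of CO is exactly $\frac{(2+\sqrt{K-2})^2}{4(1+\sqrt{K-2})}$ for Gaussian rewards, find its leading term for Poisson and Bernoulli rewards, and show that it is infinite for exponential rewards. Thus (i) the square-root rule loses a factor of order at least $\sqrt K$, and (ii) a rule of the same simplicity removes all but the loss inherent in racing.

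## 1 Introduction

In best arm identification (BAI), an agent samples $K$ reward distributions until it can name the one with the largest mean, with error probability at most $\delta$. When candidates differ in price, the money spent matters more than the number of trials. Kanarios et al. (2024) formalized this as CABAI. They showed that the optimal cost is asymptotic to $T^*\log(1/\delta)$ for an instance-dependent constant $T^*$. Their algorithm CTAS attains it by solving an optimization problem at every step.

**Racing with Costs:** Their cheaper alternative, CO, is a race. It pulls each surviving arm at a rate proportional to $1/\sqrt{c_a}$, where $c_a$ is the arm's mean cost, and uses rewards only to eliminate arms. They proved it optimal for two Gaussian arms, observed that it also performs well on Bernoulli and Poisson examples, and left its suboptimality gap open. We answer two questions: (1) how far from $T^*$ can CO be? (2) how close can any racing algorithm get?

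**Our Contributions:** Table 1 summarizes the answers. For three Gaussian arms, CO loses at most 12.5%, but its loss grows as $\sqrt K$. It is also not optimal for two Bernoulli or Poisson arms, where its gap is exactly 2. Changing the exponent in the square-root rule cannot repair it in general: for exponential rewards, any race with fixed rates loses a factor of at least $1+\sqrt{K-1}$.

Our algorithm instead samples the survivors equally, except that no arm may take more than half of the current spending. With a small supplement for Bernoulli rewards, this matches our lower bounds. Its guarantees do not depend on the range of the costs.

| Rewards | Gap of CO | Smallest gap of a racing algorithm |
|---|---|---|
| Gaussian | $\frac{(2+\sqrt{K-2})^2}{4(1+\sqrt{K-2})}$ | between $2-4/\sqrt K$ and $2$ |
| Poisson | $\sqrt K/4+O(1)$ | between $2-4/\sqrt K$ and $2$ |
| Exponential | $\infty$ | between $2-4/\sqrt K$ and $2$ |
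| Bernoulli | $\kappa\sqrt K+O(\log K)$, $\kappa\approx0.402$ | $\log_2K-\log_2\log_2K+O(1)$ |
| Worst exponential family | $\infty$ | $K$ |

*Table 1: The gap is the worst-case ratio of the asymptotic cost to $T^*$.*

### 1.1 Related Work

**BAI with Costs:** CTAS adapts the Track-and-Stop algorithm of Garivier and Kaufmann (2016). Qin and Russo (2024) treat costs with top-two sampling, and Wu et al. (2025) extend tracking to pairwise tasks and zero costs. These sampling rules use reward estimates, so they are not races. Gharat et al. (2026) use an equal-spending variant of CO as an experimental baseline for dueling feedback. To our knowledge, the two-armed Gaussian theorem is the only earlier cost guarantee for CO.

**Racing:** Elimination algorithms were analyzed by Even-Dar et al. (2006) and Kaufmann and Kalyanakrishnan (2013). Tirinzoni and Degenne (2022) combine elimination with reward-dependent sampling. Garivier and Kaufmann (2016) discuss the suboptimality of racing. They also show that the Gaussian $T^*$ is within a factor 2 of a sum of inverse squared gaps, and the same reasoning gives a factor 2 for uniform racing on Gaussian arms. We therefore do not regard that special case of Theorem 2 as new.

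**Techniques:** Our cap is similar in spirit to the result of Russo (2016) that giving half of the samples to the best arm loses at most a factor 2. A race, however, does not know which arm is best. Our lower bound uses a standard change of measure (Kaufmann et al., 2016). It chooses the instance in response to the algorithm's allocation, as fixed-budget lower bounds do (Carpentier and Locatelli, 2016; Degenne, 2023).

## 2 Preliminaries

There are $K\ge2$ arms. A pull of arm $a$ returns a reward with mean $\mu_a$ and an independent cost with mean $c_a$, independently of the past. Both means are unknown. The best arm is unique, and we call it arm 1 unless stated otherwise.

**Assumption 1 (Natural Exponential Family).** Rewards come from a known regular one-parameter natural exponential family, with means in an open interval. We write $V(u)$ for the variance at mean $u$, and $d(\cdot,\cdot)$ for the KL divergence.

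The Gaussian, Poisson, exponential and Bernoulli families have $V(u)=1$, $u$, $u^2$ and $u(1-u)$. We also use the *reflected exponential* family, with rewards $1-X$ for $X$ exponential and $V(u)=(1-u)^2$. It models the search for the smallest mean waiting time. For these five families, all our lower bounds hold with means restricted to $(0,1)$.

**Assumption 2 (Bounded Positivity).** Costs lie in $[\ell,1]$ for some $\ell>0$, which may depend on the instance.

**Problem Formulation:** Let $N_a(t)$, $\hat\mu_a(t)$ and $\hat c_a(t)$ be the count, average reward and average cost of arm $a$ after $t$ pulls. Let $J(t)$ be the total cost, $\tau_\delta$ the stopping time, and $L=\log(1/\delta)$. For $a\ne1$, define
$$Z_a(x,y)=\min_\lambda\,\{x\,d(\mu_1,\lambda)+y\,d(\mu_a,\lambda)\}.$$
Kanarios et al. (2024, Theorems 1 and 2, Proposition 3) show that the optimal expected cost is $(1+o(1))T^*L$. By homogeneity of $Z_a$, their constant can be written as
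$$T^*=\min\Big\{c_1x+\sum_{a\ge2}c_ay_a:\ Z_a(x,y_a)\ge1\text{ for all }a\ge2\Big\}.\tag{1}$$
We write $(x^*,y_2^*,\dots,y_K^*)$ for a minimizer. Its coordinates are positive and all constraints are tight.

**Definition 1.** A *racing algorithm* keeps a set $\mathcal R$ of survivors, initially all arms. It removes arms irrevocably and returns the last survivor. It must satisfy two conditions:

1. On every instance, the best arm is removed with probability at most $\delta$.
2. Until the first removal, the next arm to pull is a deterministic function of $\delta$ and the observed costs.

The removal test is arbitrary, and so is the sampling after the first removal.

**Definition 2.** The asymptotic cost and the *gap* of an algorithm $\pi$ are
$$T^\pi=\inf\Big\{T:\lim_{\delta\to0}\mathbb P\big(J(\tau_\delta)>TL\big)=0\Big\},\qquad \mathrm{Gap}_K(\pi)=\sup\frac{T^\pi}{T^*}.$$
The supremum is over all $K$-armed instances in the given reward family.

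We use convergence in probability because, after the rare removal of the best arm, two tied arms may race forever. All our lower bounds also hold for $\limsup_\delta\mathbb E[J(\tau_\delta)]/L$. All our upper bounds hold almost surely, and in expectation when the means are distinct.

## 3 Lower Bound

We begin with the limits of the whole class. Throughout, $\Lambda=\log_2K$.

**Theorem 1.** *Every racing algorithm $\pi$ satisfies the following bounds, even if all costs equal 1.*

*(a) For every reward family,*
$$\mathrm{Gap}_K(\pi)\ge\frac{2K}{(1+\sqrt{K-1})^2}\ge2-\frac4{\sqrt K}.$$

*(b) For Bernoulli rewards, $\mathrm{Gap}_K(\pi)\ge\Lambda-\log_2\Lambda-1$.*

*(c) For reflected exponential rewards, $\mathrm{Gap}_K(\pi)\ge K$.*

The proof is in Appendix B. We fix a budget, see how the algorithm would spend it before any removal, and make the least-pulled arm the best. We then tune the other means so that no arm can safely be removed within that budget. An informed agent would pull the best arm more often, since those pulls serve all $K-1$ comparisons. The size of the saving depends on the family.

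## 4 Minimax Racing Algorithm

Theorem 1 uses equal costs, so heterogeneous costs might force a larger gap. We now show that they do not, to the precision of Table 1.

> **Algorithm 1: Half-Budget Racing (HBR)**
>
> **Input:** confidence $\delta$; supplement $\eta\ge0$.
>
> Pull each arm once. Set $\mathcal R=\{1,\dots,K\}$ and $F_a=1$ for all $a$.
>
> **While** $|\mathcal R|>1$:
>
> 1. For each $a\in\mathcal R$, compute
> $$g_a=\min\Big\{1,\ \frac{\sum_{b\in\mathcal R\setminus\{a\}}\hat c_b}{\hat c_a}\Big\},\qquad r_a=g_a+\frac{\eta}{|\mathcal R|\,\hat c_a}\sum_{b\in\mathcal R}\hat c_bg_b.$$
> 2. For each $a\in\mathcal R$, add $r_a$ to $F_a$ and pull $a$ until $N_a=\lfloor F_a\rfloor$.
> 3. Let $\hat a$ be the survivor with the largest average reward. Remove every $a\neq\hat a$ with $\hat Z_{\hat a,a}(t)>\beta(t,\delta)$.
>
> **Return** the survivor.

**Sampling Rule:** The *base rate* $g_a$ equals 1 unless arm $a$ costs more than all other survivors together. In that case we say that $a$ is *capped*, and it receives exactly half of the base spending.

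**Supplement:** A further fraction $\eta$ of the base spending is divided equally among the survivors. This protects against a cheap best arm, whose extra samples can be very valuable for Bernoulli rewards. Neither part of the sampling rule uses the rewards or their family.

**Stopping Rule and Decision Rule:** Step 3 is the Chernoff elimination used by CO. Here
$$\hat Z_{a,b}=N_a\,d(\hat\mu_a,\hat\mu_{a,b})+N_b\,d(\hat\mu_b,\hat\mu_{a,b}),$$
where $\hat\mu_{a,b}$ is the pooled average. We let $\beta=\beta(t,\delta)>0$ solve $(1+\beta)e^{-\beta}=\delta/(Kt^3)$.

**Proposition 1 ($\delta$-PAC).** *Under any sampling rule, step 3 removes the best arm with probability at most $\delta$.*

Our cost analysis uses only that $L\le\beta(t,\delta)\le(1+o(1))L+C\log t$ for a constant $C$. It therefore also covers the threshold $\log(Bt^\alpha/\delta)$ of Kanarios et al.

**Optimality of HBR:** A *rate race* is Algorithm 1 with $r_a$ replaced by any positive function $r_a(\hat{\boldsymbol c},\mathcal R)$ that is continuous in $\hat{\boldsymbol c}$.

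**Theorem 2.** *For every $K\ge2$:*

*(a) If $V$ is nondecreasing, then $\mathrm{Gap}_K(\mathsf{HBR})\le2(1+\eta)$. In particular, $\eta=0$ gives a gap of at most 2 for Gaussian, Poisson and exponential rewards.*

*(b) For Bernoulli rewards and $\eta=1/\Lambda$, we have $\mathrm{Gap}_K(\mathsf{HBR})\le\Lambda-\log_2\Lambda+12$.*

*(c) For every family, the rate race with $r_a=1/\hat c_a$ has gap at most $K$.*

The proof is in Appendix D. With $\eta=1/\Lambda$, a single sampling rule attains $2+o(1)$ in (a) and is optimal up to an additive constant in (b).

## 5 Suboptimality of Chernoff-Overlap

CO repeatedly pulls the survivor that minimizes $\sqrt{\hat c_a}\,N_a$ and applies Chernoff elimination. The results below are the same if it uses the true costs. Define
$$\rho_K=\frac{(2+\sqrt{K-2})^2}{4(1+\sqrt{K-2})},\qquad\kappa=\max_{z>0}\frac{\log(1+z^2)}{2z}\approx0.402.$$

**Theorem 3.** *For every $K\ge2$:*

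*(a) $\mathrm{Gap}_K(\mathsf{CO})\ge\rho_K$ for every family, with equality for Gaussian rewards.*

*(b) For Poisson rewards, $\mathrm{Gap}_K(\mathsf{CO})\le\frac14\sqrt{K-1}+2$.*

*(c) For Bernoulli rewards, $\kappa\sqrt{K-1}\le\mathrm{Gap}_K(\mathsf{CO})\le\kappa\sqrt{K-1}+\Lambda+3$.*

*(d) For Poisson and Bernoulli rewards, $\mathrm{Gap}_2(\mathsf{CO})=2$.*

*(e) For exponential rewards, $\mathrm{Gap}_K(\mathsf{CO})=\infty$.*

The proof is in Appendix E. The square-root rule treats each comparison as if it had to pay for the best arm's samples alone. When many cheap arms share an expensive best arm, it oversamples all of them.

**Other Exponents:** HBR changes its rates as arms are removed. The next result shows that this is necessary.

**Proposition 2.** *For exponential rewards, every rate race whose rates do not depend on $\mathcal R$ has gap at least $1+\sqrt{K-1}$.*

## 6 Numerical Examples

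Table 2 evaluates our formulas for Gaussian rewards. The guarantee of CO is better than 2 for $K\le25$ and worse from $K=26$ on.

| $K$ | 2 | 3 | 11 | 27 | 102 | 10002 |
|---|---|---|---|---|---|---|
| Lower bound for racing | 1 | 1.03 | 1.27 | 1.45 | 1.67 | 1.96 |
| Exact gap of CO | 1 | 1.13 | 1.56 | 2.04 | 3.27 | 25.75 |

*Table 2: Values from Theorems 1(a) and 3(a). HBR with $\eta=0$ has gap at most 2 throughout.*

**Discussion:** A loss of order $\sqrt K$ already appears on a simple instance. Take Gaussian arms with equal suboptimal means, $c_1=1$, and $c_a=1/(K-1)$ for $a\ge2$. Problem (1) reduces to two arms of equal cost, so uniform sampling is optimal, and so is HBR with $\eta=0$. By Lemma 7, CO pays $(1+\sqrt{K-1})^2/(4\sqrt{K-1})$ times the optimum.

Uniform racing is not a safe substitute. Take two Poisson arms in the limit of Lemma 2(c), with $c_2=c_1/M$. Comparing with the allocation $y=Mx$ shows that uniform racing loses a factor of at least $\frac12\log_2(1+M)$, which is unbounded.

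## 7 Conclusion

We determined the suboptimality gap of Chernoff-Overlap and how far any racing algorithm can improve on it. Our results concern $\delta\to0$ on a fixed instance. The exact minimax gap for small $K$ remains open, as does the effect of randomized sampling, which Theorem 1 does not cover.

## References

- A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- R. Degenne. On the existence of a complexity in fixed budget bandit identification. COLT, 2023.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
- S. Gharat, N. Karamchandani and J. Nair. Cost-aware best-LLM identification using dueling feedback. arXiv:2609.30360, 2026.
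- K. Kanarios, Q. Zhang and L. Ying. Cost aware best arm identification. arXiv:2402.16710, 2024.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- E. Kaufmann and S. Kalyanakrishnan. Information complexity in bandit subset selection. COLT, 2013.
- C. Qin and D. Russo. Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.
- D. Russo. Simple Bayesian algorithms for best arm identification. COLT, 2016.
- A. Tirinzoni and R. Degenne. On elimination strategies for bandit fixed-confidence identification. NeurIPS, 2022.
- D. Wu, C. Shi, R. Zhou and C. Shen. Cost-aware optimal pairwise pure exploration. AISTATS, 2025.

## Appendix A. Integral Form of the Chernoff Statistic

Fix a pair $\mu_1>\mu_a$, put $\Delta=\mu_1-\mu_a$, and write $Z=Z_a$. We use the standard identity $d(\mu,\lambda)=\int_\mu^\lambda\frac{u-\mu}{V(u)}\,du$. The minimum defining $Z$ is attained where $x(\mu_1-\lambda)=y(\lambda-\mu_a)$. Hence
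$$Z(x,y)=\int_0^1\min\{x(1-v),\,yv\}\,w(v)\,dv,\qquad w(v)=\frac{\Delta^2}{V(\mu_a+v\Delta)}.\tag{2}$$
So $Z$ is homogeneous of degree one, strictly increasing in each argument on $(0,\infty)^2$, and continuous in its arguments and in the means.

For the weights $1$, $1/(1-v)$ and $1/v$, the integral in (2) equals, respectively,
$$Z^0(x,y)=\frac{xy}{2(x+y)},\qquad Z^+(x,y)=y\log\Big(1+\frac xy\Big),\qquad Z^-(x,y)=x\log\Big(1+\frac yx\Big).$$

**Lemma 1 (Comparison).** *Let $x'/y'\ge x/y$, and write $Q(Z)=Z(x',y')/Z(x,y)$.*

*(a) If $V$ is nondecreasing, then $Q(Z)\le Q(Z^0)$.*

*(b) For Bernoulli and Poisson rewards, $Q(Z^-)\le Q(Z)\le Q(Z^+)$.*

*Proof.* Let $k(v)=\min\{x(1-v),yv\}$, and define $k'$ likewise. The ratio $k'/k$ is continuous. It is first constant, then proportional to $v/(1-v)$, and then constant again, so it is nondecreasing.

For a weight $w$, $Q$ is the mean of $k'/k$ under the density proportional to $kw$. By Chebyshev's association inequality, multiplying $w$ by a nonincreasing function cannot increase this mean.

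In (a), $w$ is nonincreasing. In (b), $(\mu_1-u)/V(u)$ is nonincreasing and $(u-\mu_a)/V(u)$ is nondecreasing on $[\mu_a,\mu_1]$. Thus $(1-v)w(v)$ is nonincreasing and $vw(v)$ is nondecreasing, which gives both inequalities. ∎

**Lemma 2 (Extreme Pairs).** *In each case below, the ratio of the two sides tends to 1, uniformly for $x/y$ in compact subsets of $(0,\infty)$.*

*(a) For any family, with $\mu_1$ fixed and $\Delta\to0$: $Z\sim\Delta^2Z^0/V(\mu_1)$.*

*(b) For Bernoulli rewards, with $\Delta\to0$ and $(1-\mu_1)/\Delta\to0$: $Z\sim\Delta Z^+$.*

*(c) For Bernoulli or Poisson rewards, with $\Delta\to0$ and $\mu_a/\Delta\to0$: $Z\sim\Delta Z^-$.*

*(d) For exponential rewards, with $\omega=\mu_a/\Delta\to0$: $Z(x,y)\sim y\log(1/\omega)$.*

*(e) For reflected exponential rewards, with $\omega=(1-\mu_1)/\Delta\to0$: $Z(x,y)\sim x\log(1/\omega)$.*

*Proof.* Part (a) follows from (2) and the continuity of $V$. In (b) and (c), $w/\Delta$ converges to $1/(1-v)$ and $1/v$, respectively, and is eventually at most twice its limit. Dominated convergence applies.

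In (d), $w=(\omega+v)^{-2}$. The interval where the minimum equals $yv$ contributes $y\log(1/\omega)+O(1)$, and the rest contributes $O(1)$. Part (e) is symmetric.

For uniformity, set $y=1$. Monotone functions that converge pointwise to a continuous function converge uniformly on compact intervals. ∎

## Appendix B. Proof of the Lower Bound

Call a pair $(M,\rho)$ with $M\ge1$ and $\rho>0$ *admissible* if, for every $\varepsilon\in(0,1)$, there are $B>0$ and a mean $\mu^\circ$ with the following property. Whenever $\varepsilon B\le x\le y\le2B$, there is a mean $\mu'<\mu^\circ$ such that the function $Z$ of the pair $(\mu^\circ,\mu')$ satisfies
$$Z(x,y)=1,\qquad Z(Mx,y)\ge\rho.$$

**Lemma 3.** *If $(M,\rho)$ is admissible, every racing algorithm has gap at least $\rho K/(K-1+M)$.*

*Proof.* Let all costs equal 1. Fix $\varepsilon$ and the corresponding $B$ and $\mu^\circ$.

*The instance.* Before its first removal, the algorithm follows a fixed sequence of pulls. Let $m^\delta$ be the count vector of the first $\lfloor BL\rfloor$ pulls of this sequence. Pass to a sequence $\delta\to0$ along which $m^\delta/L\to m$.

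Set $n_a=m_a+\varepsilon B$, and let $b$ minimize $n_b$. Make $b$ the best arm, with mean $\mu^\circ$, and define $Z_a$ relative to $b$. For each $a\ne b$, choose $\mu_a$ so that $Z_a(n_b,n_a)=1$ and $Z_a(Mn_b,n_a)\ge\rho$.

The allocation $x=Mn_b/\rho$, $y_a=n_a/\rho$ is feasible in (1). Since $n_b\le\frac1K\sum_an_a$,
$$T^*\le B(1+K\varepsilon)\,\frac{K-1+M}{\rho K}.\tag{3}$$

*No early removal.* Let $\mathcal E_a$ be the event that the first removal occurs within $\lfloor BL\rfloor$ pulls and includes $a$. We have $\mathbb P(\mathcal E_b)\le\delta$.

Fix $a\ne b$, and let $\lambda$ attain the minimum in $Z_a(n_b,n_a)$. For every $a'\ne b$,
$$n_b\,d(\mu_b,\lambda)\le1=Z_{a'}(n_b,n_{a'})\le n_b\,d(\mu_b,\mu_{a'}),$$
so $\lambda\ge\mu_{a'}$. Replacing $\mu_b$ by $\lambda$ and $\mu_a$ by $\lambda+\xi$ therefore makes $a$ the unique best arm. Under this alternative, $\mathcal E_a$ has probability at most $\delta$.

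Since $m_b<n_b$ and $m_a<n_a$, for small $\xi>0$ we have
$$m_b\,d(\mu_b,\lambda)+m_a\,d(\mu_a,\lambda+\xi)=1-2\gamma$$
for some $\gamma>0$. The event $\mathcal E_a$ depends on the rewards only through the first $\lfloor BL\rfloor$ pulls of the fixed sequence. The log-likelihood ratio $S$ of these rewards has mean $(1-2\gamma+o(1))L$ and variance $O(L)$. Hence
$$\mathbb P(\mathcal E_a)\le\mathbb P\big(S>(1-\gamma)L\big)+e^{(1-\gamma)L}\delta\longrightarrow0.$$

Thus $J(\tau_\delta)\ge\lfloor BL\rfloor$ with probability tending to 1 along the sequence, and $T^\pi\ge B$. Combine this with (3) and let $\varepsilon\to0$. ∎

**Proof of Theorem 1.** In each case we find $\mu'$ by the intermediate value theorem, using that $Z\to0$ as $\mu'\to\mu^\circ$.

(a) Fix $\mu^\circ$ and let $B\to\infty$. Since $Z(x,y)\ge\varepsilon BZ(1,1)$, the equation $Z(x,y)=1$ has a solution with $\Delta\to0$, uniformly in $(x,y)$. For $x\le y$,
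$$\frac{Z^0(Mx,y)}{Z^0(x,y)}=\frac{M(x+y)}{Mx+y}\ge\frac{2M}{M+1}.$$
By Lemma 2(a), every $\rho<2M/(M+1)$ is admissible. Apply Lemma 3 with $M=\sqrt{K-1}$.

(b) For $\gamma\in(0,1/4)$, take $B=1/(\varepsilon\gamma^2)$ and $\mu^\circ=1-\gamma/(4B)$. Since $V\le1/4$, we have $Z(x,y)\ge4\Delta^2Z^0(x,y)\ge\Delta^2x$. So $Z(x,y)=1$ has a solution with $\Delta\le\gamma$.

For this solution both means exceed $1/2$, so (2) gives $1\le2x\Delta\le4B\Delta$. Hence $(1-\mu^\circ)/\Delta\le\gamma$, and Lemma 2(b) applies as $\gamma\to0$.

For $r=x/y\le1$, convexity in $r$ gives $(1+r)^{\log_2(1+M)}\le1+Mr$. This says that $Z^+(Mx,y)/Z^+(x,y)\ge\log_2(1+M)$. So every $\rho<\log_2(1+M)$ is admissible. With $M=K/\Lambda$, Lemma 3 gives a gap of at least
$$\frac{\Lambda-\log_2\Lambda}{1+1/\Lambda}\ge\Lambda-\log_2\Lambda-1.$$

(c) Given $B$, choose $\mu^\circ$ so close to 1 that $\varepsilon BZ(1,1)\ge1$ at $\mu'=1/2$. Then $Z(x,y)=1$ has a solution. Here $w=(\omega+1-v)^{-2}$ with $\omega=(1-\mu^\circ)/\Delta$, so $1=Z(x,y)\le2B/\omega^2$. Thus Lemma 2(e) applies as $B\to0$, and every $\rho<M$ is admissible. Let $M\to\infty$ in Lemma 3. ∎

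## Appendix C. Asymptotic Cost of a Race

We couple the runs for different $\delta$ by giving each arm one stream of rewards and costs. Let $\tau_a$ be the removal time of arm $a$.

**Lemma 4.** *Suppose Chernoff elimination is checked at boundedly spaced times, and every survivor has $N_a(t)\ge\gamma t$ at each check. Here the spacing bound and $\gamma>0$ do not depend on $\delta$. Then, almost surely as $\delta\to0$, arm 1 wins, $\tau_\delta=O(L)$, and*
$$Z_a\big(N_1(\tau_a),N_a(\tau_a)\big)=L+o(L)\qquad(a\ge2).$$
*If the means are distinct, $\tau_\delta/L$ is uniformly integrable for small $\delta$.*

*Proof.* Fix streams on which all sample averages converge, and fix a small $\varepsilon>0$. There is $t_0$, independent of $\delta$, after which every survivor's average is within $\varepsilon$ of its mean. Before $t_0$, the statistics range over a finite set of finite values. So for small $\delta$ no arm is removed before $t_0$.

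After $t_0$, arm 1 leads and $N_1/N_a\in[\gamma,1/\gamma]$. By homogeneity and continuity, $\hat Z_{1,a}/Z_a(N_1,N_a)$ is arbitrarily close to 1 when $\varepsilon$ is small. Since $Z_a(N_1,N_a)\ge\gamma tZ_a(1,1)$, we get $\tau_\delta=O(L)$, and so $\beta=L+o(L)$ throughout the run. The statistic of arm $a$ crosses the threshold between two checks that are $O(1)$ pulls apart. This gives the displayed equation.

Now let the means be distinct. If all survivors' averages are within a sufficiently small fixed $\varepsilon$ of their means, the leader's statistic against every other survivor is $\Omega(t)$. So there is a constant $C$ such that, for $t\ge CL$, the event $\tau_\delta>t$ requires an $\varepsilon$-deviation of some arm at a sample size of at least $\gamma t/2$. By the Chernoff bound this has probability $e^{-\Omega(t)}$, which gives uniform integrability. ∎

Since $J(\tau_\delta)\le\tau_\delta$, the almost sure limits below also hold in expectation for distinct means. For arbitrary means they are lower bounds in expectation, by Fatou's lemma.

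The *limit race* of a rate race runs in continuous time from $n(0)=0$. Each survivor's count $n_a(t)$ grows at rate $r_a(\boldsymbol c,\mathcal R(t))$. Arm $a\ge2$ leaves at the time $t_a$ when $Z_a(n_1,n_a)=1$, so that $\mathcal R(t)=\{1\}\cup\{a:t_a>t\}$. The race ends at $\bar t=\max_at_a$.

**Lemma 5.** *For a rate race, $J(\tau_\delta)/L\to\sum_ac_an_a(\bar t)$ almost surely.*

*Proof.* On $[\ell,1]^K$ the rates lie between positive constants, so Lemma 4 applies. Let $k_a=\Theta(L)$ be the round in which $a$ is removed. Take any sequence $\delta\to0$ along which each $k_a/L$ converges, and call the limit $t_a$.

By round $k$, every arm has been pulled $\Omega(k)$ times. So the estimated costs converge as $k$ grows, uniformly in small $\delta$. The counts at round $\lfloor tL\rfloor$, divided by $L$, therefore converge to the integrals of the rates $r_a(\boldsymbol c,\mathcal R(\cdot))$. Lemma 4 gives $Z_a(n_1(t_a),n_a(t_a))=1$.

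The quantity $Z_a(n_1,n_a)$ strictly increases while $a$ survives. So these equations determine the first removal time and the arms removed then, and by induction all later removals. Hence every subsequential limit is the limit race. Finally, $J=\sum_a\hat c_aN_a$. ∎

## Appendix D. Cost Upper Bound for HBR

We work in the limit race. Let $G_a(t)$ be the integral of the base rate $g_a$ up to time $t$. The total cost is $(1+\eta)\sum_ac_aG_a(\bar t)$.

The base rates have two properties. First, no arm spends faster than all other survivors together. Indeed, this is immediate if no arm is capped, and otherwise the capped arm takes exactly half. Second, a capped arm stays capped while it survives, because $\mathcal R$ only shrinks.

Let $t^\circ$ be the time when arm 1 becomes capped, and let $t^*$ be the time when $G_1$ reaches $x^*$. Set either time to $\bar t$ if the event does not occur. Call an arm $a\ge2$:

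- *early* if $t_a\le\min\{t^\circ,t^*\}$;
- *middle* if $t^\circ<t_a\le t^*$;
- *late* if $t_a>t^*$.

Let $W=\sum_{a\text{ early}}c_aG_a(t_a)$.

**Lemma 6 (Cost Decomposition).** *For every reward family,*
$$\sum_ac_aG_a(\bar t)\le W+2c_1x^*+2\sum_{a\text{ late}}c_ay_a^*.$$

*Proof.* A late arm has $n_1(t_a)\ge x^*$. Since $Z_a(n_1(t_a),n_a(t_a))=Z_a(x^*,y_a^*)$, we get $G_a(t_a)\le n_a(t_a)\le y_a^*$. So the base spending of the late arms is at most $\sum_{a\text{ late}}c_ay_a^*$.

Arm 1 has base spending at most $c_1x^*$ up to time $t^*$. Afterwards it spends no faster than the other survivors, which are all late.

It remains to bound the base spending of the middle arms by $c_1x^*$. If there are any, then $t^\circ<t^*$ and they all belong to $\mathcal R(t^\circ)$. Their mean costs therefore sum to less than $c_1$. By time $t^\circ$ they have spent at most $c_1t^\circ=c_1G_1(t^\circ)$. After $t^\circ$, arm 1 is capped, so together they spend no faster than it does. Their total is thus at most $c_1G_1(t^*)\le c_1x^*$. ∎

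**Proof of Theorem 2(a).** Let $a$ be early and put $G=G_a(t_a)$. Then $G\le t_a=G_1(t_a)$, so $Z_a(G,G)\le1$. With $x'=\max\{x^*,y_a^*\}$, Lemma 1(a) gives
$$1\le\frac{Z_a(x',y_a^*)}{Z_a(G,G)}\le\frac{Z^0(x',y_a^*)}{Z^0(G,G)}\le\frac{2y_a^*}{G}.$$
Hence $W\le2\sum_{a\text{ early}}c_ay_a^*$. By Lemma 6, the total cost is at most $2(1+\eta)T^*$. ∎

**Proof of Theorem 2(b).** The rates are unchanged when all costs are multiplied by a constant, so normalize $T^*=1$. Put $\theta=c_1x^*$. By Lemma 6, the total cost is at most $(1+\eta)(W+2)$. We may assume $W>0$.

*One early arm.* Order the early arms by removal time. Let $W_a$ be the partial sum of $W$ up to and including $a$. Put $G=G_a(t_a)$, $\rho=G/y_a^*$ and $E=n_1(t_a)-G_1(t_a)$. The base spending by time $t_a$ is at least $W_a$, so the supplement gives
$$E\ge\frac{\eta W_a}{Kc_1}.$$

As in (a), $Z_a(G+E,G)\le1=Z_a(x^*,y_a^*)$. Suppose $\rho>1$. Then $x^*>G+E$, and Lemma 1(b) yields
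$$G\log(2+E/G)\le y_a^*\log(1+x^*/y_a^*).$$
Exponentiating and using the convexity of $z\mapsto z^\rho$,
$$2^\rho+\rho\,2^{\rho-1}\frac EG\le\Big(2+\frac EG\Big)^\rho\le1+\rho\,\frac{x^*}G.$$
Hence $2^{\rho-1}\le x^*/E$. Writing $\log_2^+=\max\{\log_2,0\}$, we conclude for every value of $\rho$ that
$$\frac{G_a(t_a)}{y_a^*}\le f(W_a),\qquad f(z)=1+\log_2^+\frac{K\theta}{\eta z}.$$

*Summing over early arms.* The function $f$ is nonincreasing, and $f(z)\le f(W)+\log_2(W/z)$ for $z\le W$. With the Cauchy–Schwarz inequality, this gives
$$1-\theta\ge\sum_{a\text{ early}}\frac{c_aG_a(t_a)}{f(W_a)}\ge\int_0^W\frac{dz}{f(z)}\ge\frac{W^2}{\int_0^Wf(z)\,dz}\ge\frac W{f(W)+\log_2e}.\tag{4}$$

We claim that $W\le\Lambda-\log_2\Lambda+3.5$. If $W\le\Lambda/2$, this follows from $\log_2\Lambda\le1+\Lambda/2$. Otherwise $\eta W>1/2$, and (4) gives
$$W\le3.5+(1-\theta)\log_2^+(K\theta).$$
If $K\theta\le1$, the claim follows. If $K\theta>1$, then
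$$(1-\theta)\log_2(K\theta)=\Lambda-\log_2\Lambda+\big[\log_2(\theta\Lambda)-\theta\Lambda\big]+\theta\log_2\frac1\theta.$$
The bracket is at most $-0.9$ and the last term is at most $0.6$, which proves the claim.

Since $\Lambda\ge1$, the total cost is at most
$$(1+1/\Lambda)(\Lambda-\log_2\Lambda+5.5)\le\Lambda-\log_2\Lambda+12.\qquad∎$$

**Proof of Theorem 2(c).** In this limit race, each survivor has count $t/c_a$ at time $t$. So arm $a$ leaves by time $\max\{c_1x^*,c_ay_a^*\}\le T^*$. Each of the $K$ arms therefore spends at most $T^*$. ∎

## Appendix E. The Gap of Chernoff-Overlap

### E.1 The Asymptotic Cost

**Lemma 7.** *Let $(x,y_2,\dots,y_K)$ satisfy $Z_a(x,y_a)=1$ for all $a\ge2$. Define*
$$\sigma_a=\sqrt{\frac{c_a}{c_1}},\qquad p_a=\frac{c_ay_a}{c_1x},\qquad s_a=\frac{Z_a(1,p_a/\sigma_a^2)}{Z_a(1,1/\sigma_a)}.$$
*Under CO, $J(\tau_\delta)/L\to c_1x\big(\max_as_a+\sum_{a\ge2}\sigma_as_a\big)$ almost surely.*

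*Proof.* Whenever $a$ is pulled after initialization, $\sqrt{\hat c_a}N_a\le\sqrt{\hat c_b}N_b$ for every survivor $b$. So $N_a\le N_b/\sqrt\ell+1$ at all times, for every arm $a$ and survivor $b$. Thus Lemma 4 applies. Its proof also shows that, for small $\delta$, it does not matter whether the leader is chosen among all arms or among the survivors.

Apply the sampling inequality at the last pulls of arms $a$ and 1 before $\tau_a$. Since the estimated costs converge, $N_a(\tau_a)/N_1(\tau_a)\to1/\sigma_a$. Lemma 4 then gives
$$\frac{N_1(\tau_a)}L\to\frac1{Z_a(1,1/\sigma_a)}=xs_a.$$
So the cost of arm $a$, divided by $L$, tends to $c_1x\sigma_as_a$. Arm 1 is pulled until the last removal, which gives the remaining term. ∎

Put $P=\sum_{a\ge2}p_a$. The allocation in Lemma 7 costs $c_1x(1+P)$, so
$$\frac{T^{\mathsf{CO}}}{T^*}\ge\frac{\max_as_a+\sum_{a\ge2}\sigma_as_a}{1+P},\tag{5}$$
with equality for the optimal allocation. We use that allocation for all upper bounds. We drop the index $a$ when discussing a single arm.

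### E.2 Proof of Theorem 3

**Part (a).** For Gaussian rewards, $s=(1+\sigma)/(1+\sigma^2/p)$. By Cauchy–Schwarz,
$$(1+\sigma)s\le1+p.\tag{6}$$
Put $m=K-2$, $\rho=\rho_K$ and $\phi=1/(4(1+\sqrt m))$. Then $\rho=(2+\sqrt m)^2\phi=1+m\phi$. By Cauchy–Schwarz again,
$$(\phi+\rho p)\Big(1+\frac{\sigma^2}p\Big)\ge(\sqrt\phi+\sqrt\rho\,\sigma)^2=\sigma(1+\sigma)+\phi(1-\sqrt m\,\sigma)^2.$$
Therefore
$$\sigma s\le\phi+\rho p.\tag{7}$$
Apply (6) to an arm that maximizes $s_a$, and (7) to the other $m$ suboptimal arms. The numerator in (5) is then at most $1+m\phi+\rho P=\rho(1+P)$.

For the lower bound, take $\sigma_2=p_2=\varepsilon$, which gives $s_2=1$ in the Gaussian formula. For $a\ge3$, take $\sigma_a=1/\sqrt m$ and $p_a=\sigma_a\sqrt{\phi/\rho}$, which gives equality in (7).

These parameters can be realized in any family. Choose costs with the ratios $\sigma_a^2$, fix $\mu_1$, take $x$ large, and choose $\mu_a$ so that $Z_a(x,xp_a/\sigma_a^2)=1$. As $x\to\infty$, Lemma 2(a) shows that each $s_a$ tends to its Gaussian value. If we then let $\varepsilon\to0$, the right side of (5) tends to $\rho$.

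**Two cases for (b)–(d).** If $p\le\sigma$, monotonicity of $Z$ gives $s\le1$.

If $p\ge\sigma$, then $Z(1,p/\sigma^2)\le Z(p/\sigma,p/\sigma^2)=(p/\sigma)Z(1,1/\sigma)$. Together with the left inequality of Lemma 1(b), this gives
$$\sigma s\le p,\qquad s\le\frac{\log(1+p/\sigma^2)}{\log(1+1/\sigma)}\le\frac{2\log(1+\sqrt p/\sigma)}{\log(1+1/\sigma)}\le2\max\{1,\sqrt p\}.\tag{8}$$
Combining the two cases, $\max_as_a\le2\max\{1,\sqrt P\}\le2+P$.

**Part (b).** If $p\le\sigma$, Lemma 1(a) gives
$$\sigma s\le\frac{p(\sigma+\sigma^2)}{p+\sigma^2}\le\frac{\sqrt p}2+p.$$
By (8), the last bound also holds if $p\ge\sigma$. Moreover,
$$\sum_{a\ge2}\sqrt{p_a}\le\sqrt{(K-1)P}\le\tfrac12\sqrt{K-1}\,(1+P).\tag{9}$$
So the numerator in (5) is at most $(2+\frac14\sqrt{K-1})(1+P)$.

**Part (c).** If $p\le\sigma$, the right inequality of Lemma 1(b) gives
$$\sigma s\le\frac{p\log(1+\sigma^2/p)}{\log(1+\sigma)}.\tag{10}$$
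For $\sigma\le1$, we use $1/\log(1+\sigma)\le1/\sigma+1/2$ to bound (10) by $2\kappa\sqrt p+\frac p2\log(1+1/p)$. For $\sigma>1$, we use $1+\sigma^2/p\le(1+\sigma)^2(1+1/p)$ to bound it by $2p+p\log_2(1+1/p)$. With (8), every arm satisfies
$$\sigma s\le2\kappa\sqrt p+2p+p\log_2(1+1/p).$$
The function $p\log_2(1+1/p)$ is concave and increasing, so
$$\sum_{a\ge2}p_a\log_2\Big(1+\frac1{p_a}\Big)\le P\log_2\Big(1+\frac{K-1}P\Big)\le(1+P)\Lambda.$$
By (9), the numerator in (5) is at most $(\kappa\sqrt{K-1}+\Lambda+3)(1+P)$.

For the lower bound, take identical suboptimal arms. For any pair of means, every $(\sigma,p)$ can then be realized by choosing the costs and the scale $x$. Let $p=1/(K-1)$ and $\sigma=z\sqrt p$, where $z$ attains $\kappa$. In the limit of Lemma 2(b),
$$\sigma s\to\frac{p\log(1+z^2)}{\log(1+\sigma)}\ge2\kappa\sqrt p.$$
Since $P=1$, (5) gives a gap of at least $\kappa\sqrt{K-1}$.

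**Part (d).** If $p\ge\sigma$, (8) gives $s+\sigma s\le2(1+p)$.

If $p<\sigma$, exchange the two arguments of $Z$ and the two costs. This sends $(\sigma,p,s)$ to $(1/\sigma,1/p,\sigma s/p)$ and leaves $(1+\sigma)s/(1+p)$ unchanged. It also exchanges the two inequalities of Lemma 1(b). So the previous case applies, and the gap is at most 2.

For the lower bound, take the limit of Lemma 2(c), in which $s\to\log(1+p/\sigma^2)/\log(1+1/\sigma)$. This tends to 2 as $\sigma\to0$. Then let $p\to0$ in (5).

**Part (e).** Take identical suboptimal arms with $p=1$. In the limit of Lemma 2(d), $s\to1/\sigma$. By (5), the gap is at least $1/(K\sigma)$ for every $\sigma>0$. ∎

### E.3 Proof of Proposition 2

Let $\Gamma$ be the gap, which we may assume finite. Take costs $(1,\varepsilon,\dots,\varepsilon)$, and put $q_a=c_ar_a$ and $\zeta=\sqrt{(K-1)\varepsilon}$. We apply Lemma 5 to two instances.

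*First instance.* Fix $\mu_1$, take $t$ large, and choose each $\mu_a$ so that $Z_a(tr_1,tr_a)=1$. The limit race costs $t\sum_aq_a$. The allocation $x=(1+\zeta)tr_1$, $y_a=x/\zeta$ costs $(1+\zeta)^2tq_1$ and satisfies
$$Z^0(x,y_a)=tr_1/2\ge Z^0(tr_1,tr_a).$$
By Lemma 2(a), it is feasible after multiplication by $1+o(1)$ as $t\to\infty$. Hence
$$(1+\zeta)^2\Gamma-1\ge\sum_{a\ge2}\frac{q_a}{q_1}.$$

*Second instance.* Let $j\ge2$ minimize $q_j$. Take $H=\log((\mu_1-\mu_j)/\mu_j)$ large. By Lemma 2(d), arm $j$ leaves at time $(1+o(1))/(r_jH)$. So the race costs at least $(1+o(1))(1+q_1/q_j)\,\varepsilon/H$.

For any $\xi>0$, consider the allocation with $y_j=(1+\xi)/H$ and all other coordinates equal to $\xi/H$. By Lemma 2(d), it is feasible when $H$ is large and the remaining suboptimal means are small enough. Its cost is $(\varepsilon+O(\xi))/H$. Letting $H\to\infty$ and then $\xi\to0$ gives $\Gamma-1\ge q_1/q_j$.

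Multiplying the two inequalities yields $\big((1+\zeta)^2\Gamma-1\big)(\Gamma-1)\ge K-1$. Let $\varepsilon\to0$. ∎

## Appendix F. $\delta$-PAC Analysis

**Proof of Proposition 1.** This is a standard union bound. Suppose the leader $a$ removes arm 1 at time $t$, when $N_1=m$ and $N_a=n$. Since $\hat\mu_a\ge\hat\mu_1$,
$$\hat Z_{a,1}=\inf_{\lambda_a\le\lambda_1}\{n\,d(\hat\mu_a,\lambda_a)+m\,d(\hat\mu_1,\lambda_1)\}.$$
Taking $\lambda_a=\min\{\hat\mu_a,\mu_a\}$ and $\lambda_1=\max\{\hat\mu_1,\mu_1\}$ gives
$$\hat Z_{a,1}\le n\,d(\hat\mu_a,\mu_a)\mathbf 1_{\{\hat\mu_a>\mu_a\}}+m\,d(\hat\mu_1,\mu_1)\mathbf 1_{\{\hat\mu_1<\mu_1\}}.$$
For fixed $(m,n)$, the two terms are independent. By the Chernoff bound, each is stochastically dominated by a unit exponential variable. Their sum therefore exceeds $\beta$ with probability at most $(1+\beta)e^{-\beta}$.

Since $\beta(t,\delta)\ge\beta(m+n,\delta)$, a union bound over $a$, $m$ and $n$ bounds the probability of removing arm 1 by
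$$(K-1)\sum_{k\ge2}(k-1)\frac{\delta}{Kk^3}\le\delta.\qquad∎$$
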